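# Completions of Positive Subdefinite Matrices: A Universality Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The positive semidefinite completions of a partial matrix form a convex set. We determine what replaces this property for merely positive subdefinite matrices. A set of strictly merely positive subdefinite matrices with a common diagonal consists of the leading blocks of the completions of some partial matrix if and only if it is semialgebraic. Every member can be made to extend in exactly one way, and no rank condition is imposed. Consequently, every compact semialgebraic set is homeomorphic to the realization space of a linkage in hyperbolic space of unrestricted dimension, and its homotopy type occurs for an open set of data. For rational completions, the same characterization holds with "Diophantine over $\mathbb Q$" in place of "semialgebraic."

## 1. INTRODUCTION

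Positive subdefinite matrices arose in the work of Martos [11] and of Cottle and Ferland [4] on quasiconvex quadratic forms. Ferland [6] asked which properties of positive semidefinite matrices survive in this larger class. He showed that singularity of a principal submatrix is still inherited, whereas closure under addition fails. The merely positive subdefinite matrices have since reappeared as Gram matrices in hyperbolic distance geometry [14, 19] and, up to sign, as the quadratic Lorentzian polynomials [3].

Additivity is what makes positive semidefinite completion a convex problem. Completion is therefore a natural place to measure the cost of losing it. The closest earlier work is that of Putinar and Vishwakarma [14], who show that the chordal completion theorem of Grone, Johnson, Sá, and Wolkowicz [8] carries over to hyperbolic Gram matrices. For other patterns, Tabaghi and Dokmanić [19] use semidefinite relaxations.

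This paper shows that, for general patterns, semialgebraicity is the only property left. Take any semialgebraic set of strictly merely positive subdefinite matrices with a common diagonal. By adding rows and columns and prescribing some entries, one can force the leading block to range over exactly this set, with all other entries determined by it. The set need not be convex, connected, bounded, or closed. By comparison, positive semidefinite completions do not even produce all convex semialgebraic sets [16].

Results of this type are known for linkages in a space of fixed dimension. They are due to Kapovich and Millson [9] in the Euclidean plane, following Kempe, and to Kourganoff [10] for compact semialgebraic sets of configurations in the hyperbolic plane. There the dimension acts as a rank condition and supplies the nonlinear equations. If it is removed, Euclidean universality disappears, since the Gram matrices of the realizations form a convex set. Here there is no rank condition. The equations come from the single negative eigenvalue and from the inheritance of singularity.

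Notation is fixed in Sec. 2, and the known results that we need are collected in Sec. 3. In Sec. 4 we identify the connected patterns for which negative data always give a convex set of completions. The main theorem is proved in Sec. 5. Its consequences for topology, generic data, and rational completions are drawn in Sec. 6. Only the last corollary, an undecidability statement, depends on results from recent preprints.

## 2. PRELIMINARIES

All matrices are real. For a symmetric matrix $D$, we write $\nu(D)$ for the number of negative eigenvalues, $\|D\|$ for the spectral norm, and $D[I]$ for the principal submatrix on the index set $I$. A *leading block* is a leading principal submatrix. Inequalities between vectors or matrices are entrywise.

The matrix $D$ is *positive subdefinite* if $x^TDx<0$ implies $Dx\ge0$ or $Dx\le0$. It is *strictly* so if the conclusion is $Dx>0$ or $Dx<0$. The word *merely* is added when $D$ is not positive semidefinite.

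A *partial matrix* $P$ is a symmetric array in which the whole diagonal and some other entries are specified. Its *pattern* is the graph of specified off-diagonal positions. A *completion* is a merely positive subdefinite matrix agreeing with $P$, and $C(P)$ is the set of completions. We call $P$ a *linkage* if its pattern is connected and all specified entries are negative.

The set $S$ of leading blocks of order $n$ of the matrices in $C(P)$ is a *shadow* of $P$. If the map $C(P)\to S$ is bijective, we say that $P$ *realizes* $S$. A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities.

Gram matrices refer to the form
$$\langle x,y\rangle=-x_0y_0+x_1y_1+\cdots+x_my_m,$$
where $m$ is increased whenever convenient. *New vectors* are vectors $g$ with $\langle g,g\rangle=1$ that are orthogonal to one another and to all vectors already introduced.

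A vector $x$ is *timelike* if $\langle x,x\rangle<0$. It is *forward* if $\langle x,x\rangle\le0$ and $x_0>0$. The forward vectors form a convex cone, and their mutual products are nonpositive. If $t$ is forward and timelike, then the form is positive definite on $t^\perp$, and a vector $x$ with $\langle x,x\rangle\le0$ is forward exactly when $\langle x,t\rangle<0$.

The forward vectors with $\langle x,x\rangle=-1$ form hyperbolic space, with $\cosh\operatorname{dist}(x,y)=-\langle x,y\rangle$.

## 3. KNOWN CRITERIA AND INHERITANCE OF SINGULARITY

**Theorem 3.1** [4, 11; see 6, Theorems 3.1 and 3.5]. *A symmetric matrix $D$ is merely positive subdefinite if and only if $D\le0$ and $\nu(D)=1$. It is then strictly so if and only if no row vanishes.*

A symmetric matrix with $\nu\le1$ is a Gram matrix of vectors $p_i$. By considering $t=\sum p_i$, one sees that the strictly merely positive subdefinite matrices are exactly the nonzero Gram matrices of forward vectors.

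The next lemma is the mechanism behind Ferland's singularity theorem [6, Theorem 4.7].

**Lemma 3.2.** *Let $\nu(D)=1$, and let $D[I]$ have a negative diagonal entry. Then every null vector of $D[I]$, extended by zeros, is a null vector of $D$.*

*Proof.* Write $D$ as the Gram matrix of vectors $p_i$. If $D[I]w=0$, then $x=\sum_{i\in I}w_ip_i$ satisfies $\langle x,x\rangle=0$ and is orthogonal to a timelike vector. Hence $x=0$. ∎

**Lemma 3.3.** *Let $P$ be a linkage. Every symmetric matrix $D$ that agrees with $P$ and has $\nu(D)\le1$ is a completion, and $C(P)$ is compact.*

*Proof.* Write $D$ as the Gram matrix of timelike vectors, the first of them forward. Since the pattern is connected and the data are negative, all are forward. Thus $D$ is a completion, and it follows that $C(P)$ is closed. It is bounded by the triangle inequality in hyperbolic space. ∎

After the diagonal is scaled to $-1$, a linkage is thus a connected graph with nonnegative edge lengths. The set $C(P)$ is its space of realizations, up to isometry, in hyperbolic space of unrestricted dimension.

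**Lemma 3.4.** *Suppose that $C(P)$ is nonempty and consists of Gram matrices of forward vectors $p_i$. Suppose that $D[I]$ is the same for all $D\in C(P)$ and has a negative diagonal entry. Let $x=\sum_{i\in I}w_ip_i$ have fixed coefficients and be always forward. Then there is a partial matrix $P'$ whose completions are exactly the Gram matrices obtained by appending $x$. If $P$ is a linkage and $x$ is timelike, then $P'$ is a linkage.*

*Proof.* Specify $D[I]$. Add an index, and specify the constants $\langle x,x\rangle$ and $\langle x,p_i\rangle$ for $i\in I$. Appending $x$ gives a completion of this partial matrix. Conversely, any completion restricts to a completion of $P$. By Lemma 3.2 it annihilates $(w,-1)$, which determines its last row. ∎

We use the Tarski–Seidenberg theorem [2] freely, together with the following facts.

**Theorem 3.5.**

(i) [13, Theorem 2.4.1] *A closed semialgebraic set is a finite union of sets given by finitely many weak polynomial inequalities. If the set is defined over $\mathbb Q$, the polynomials can be taken rational.*

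(ii) [2, Theorem 9.3.2] *The target of a continuous semialgebraic map has a finite semialgebraic partition such that the map is a trivial fibration over each part.*

(iii) [5] *If $f$ is a continuous semialgebraic function on a compact semialgebraic set, then the inclusion $\{f\le0\}\subset\{f\le s\}$ is a homotopy equivalence for all sufficiently small $s\ge0$.*

## 4. PATTERNS THAT RETAIN CONVEXITY

For a linkage $P$, convexity of $C(P)$ means that the sum of any two completions is positive subdefinite. The sufficiency below is the Schur complement argument called anchoring in [14].

**Theorem 4.1.** *Let $G$ be a connected graph. The set $C(P)$ is convex for every linkage $P$ with pattern $G$ if and only if some vertex of $G$ is adjacent to all the others.*

*Proof.* Suppose that the first row is specified. By Lemma 3.3, a matrix agreeing with $P$ is a completion exactly when the Schur complement of $d_{11}$ is positive semidefinite. This complement is affine in the unspecified entries, so $C(P)$ is convex.

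Now suppose that no vertex is adjacent to all the others. A minimal edge cover of the complement of $G$ partitions the vertices into $k$ stars, each with a center and at least one leaf. Since $G$ is connected, $k\ge2$.

Let $M$ have order $k$, off-diagonal entries $-2$, and diagonal entries $-\mu_i\le-1$. Let $T$ have the column $(e_i,e_i)$ for the center of the $i$th star and the column $(e_i,-e_i)$ for each of its leaves. Put
$$D(\mu)=T^T\big(M\oplus\operatorname{diag}(\mu_i-1)\big)T.$$
This matrix is entrywise negative and affine in $\mu$. Only the entries joining a center to one of its leaves depend on $\mu$. Hence all $D(\mu)$ agree with one linkage $P$ of pattern $G$. Since $T$ has full row rank, $\nu(D(\mu))=\nu(M)$.

Take $\mu=(b,a,\dots,a)$ with $1\le a\le2$. Then $M$ is congruent to
$$\begin{bmatrix}-b&-2\\-2&-\frac{a+2k-4}{k-1}\end{bmatrix}\oplus(2-a)I_{k-2}.$$
Thus $D(\mu)\in C(P)$ if and only if
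$$b\le \frac{4(k-1)}{a+2k-4}.$$
The right side is at least $2$ and is strictly convex in $a$. The two completions attaining equality at $a=1$ and $a=2$ therefore have their midpoint outside $C(P)$. ∎

## 5. UNIVERSALITY

**Theorem 5.1.** *Let $S$ be a set of strictly merely positive subdefinite matrices of order $n$, all having the same diagonal.*

(i) *$S$ is a shadow of a partial matrix if and only if it is semialgebraic. In that case some partial matrix realizes $S$.*

(ii) *If the diagonal is negative, then $S$ is realized by a linkage if and only if it is compact and semialgebraic.*

(iii) *If $S$ is semialgebraic over $\mathbb Q$ and its diagonal is rational, then the realizing partial matrices in* (i) *and* (ii) *can be chosen rational, and such that each rational member of $S$ extends to a rational completion.*

Strictness cannot simply be dropped. If a nonzero matrix in a shadow has a zero row, then the whole row of its completion vanishes [6, Theorem 4.4]. All data in that row are then zero, so the shadow is invariant under positive scaling of that row and column.

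The proof has three parts. We first obtain arbitrary linear equations by specifying single entries. We then use the negative eigenvalue to obtain polynomial conditions on sets of small diameter. Finally, we reduce the general case to that one.

### 5.1. Linear equations

The construction uses two congruent rigid bodies joined by bars. Passing to sums and differences of corresponding points is a familiar device in rigidity theory; see, for example, [7].

**Lemma 5.2.** *Let $Q$ be symmetric and nonsingular of order $m\ge2$, with $\nu(Q)=1$ and with an entrywise negative leading block of order $N\ge1$. Let $\mathcal H$ be an affine space of symmetric matrices of order $m$ on which the first $N$ diagonal entries are constant. Suppose that*
$$\mathcal H_1=\{H\in\mathcal H:\nu(H)=1\}$$
*is nonempty and bounded, and that $Q-H$ is positive semidefinite for every $H\in\mathcal H_1$. Then there are a linkage $P$ and an affine bijection $\mathcal H_1\to C(P)$ that preserves the leading block of order $N$.*

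*Proof.* Put $B=2H-Q$, and let $\mathcal B$ and $\mathcal B_1$ be the images of $\mathcal H$ and $\mathcal H_1$. For $i\le N$, the entries $h_{ii}$ and $b_{ii}$ are constants not exceeding $q_{ii}<0$.

Choose a positive multiple $t$ of $e_1$ with $t^TQt<-2$. Then $\gamma=t^TBt$ is a negative constant on $\mathcal B$. For $\theta>0$, the vectors $v_a=t+\theta e_a$, $1\le a\le m$, form a basis. Hence the functions
$$\delta_k(B)=\gamma-v_a^TBv_b,\qquad k=(a,b)\in\{1,\dots,m\}^2,$$
are affine coordinates on the space of all matrices of order $m$. Since $\mathcal B_1$ is bounded, we can take $\theta$ so small that
$$v_a^TQv_a<-2,\qquad v_a^TQt<0,\qquad |\delta_k|\le1\ \text{ on }\mathcal B_1 .$$
Describe $\mathcal B$ by finitely many equations $\sum_kc_k\delta_k=c_0$, each scaled so that $\sum_kc_k^2\le1$ and $|c_0|<|\gamma|$.

Let $\tilde Q=Q\oplus I_{m^2}$, and denote the added basis vectors by $f_k$. Consider the following conditions on a bilinear form $\beta$ on $\mathbb R^{m+m^2}$. They are imposed for all $k=(a,b)$, all $l\ne k$, and all the equations just chosen:
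$$\beta(t,t)=\beta(t+f_k,t)=\beta(t,t+f_k)=\beta(t+f_k,t+f_l)=\gamma,\tag{1}$$
$$\beta(v_a+f_k,v_b+f_k)=\beta(v_a+f_k+f_l,v_b+f_k)=\beta(v_a+f_k,v_b+f_k+f_l)=\gamma,\tag{2}$$
$$\beta\Big(t+\sum_kc_kf_k,\ t+\frac1m\sum_kf_k\Big)=\gamma+\frac{c_0}m,\tag{3}$$
$$\beta(e_i,e_i)=b_{ii}\qquad(i\le N).\tag{4}$$

We claim that the solutions are exactly the forms with matrices
$$\tilde B=B\oplus\operatorname{diag}(\delta_k(B)),\qquad B\in\mathcal B.\tag{5}$$
These forms satisfy (1)–(4) by substitution. Conversely, (1) gives
$$\beta(f_k,t)=\beta(t,f_k)=\beta(f_k,f_l)=0.$$
Taking differences in (2) then gives $\beta(f_l,v_b)=\beta(v_a,f_l)=0$ whenever $l\ne(a,b)$. Since $m\ge2$, this covers every $f_l$ and every $v_a$ on either side. So the matrix of $\beta$ is the direct sum of some matrix $B$ and a diagonal matrix. Now (2) gives $\beta(f_k,f_k)=\delta_k(B)$, and (3) says that $B\in\mathcal B$. This proves the claim.

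List (1)–(4) as $\beta(x_j,y_j)=\gamma_j$. Let $U$ and $V$ have the columns $x_j$ and $y_j$, with repetitions. Both matrices have full row rank. Every column $x$ satisfies $x^T\tilde Qx<0$ and $x^T\tilde Qt<0$, and every $\gamma_j$ is negative. We therefore obtain a linkage $P_0$ by specifying, in
$$\begin{bmatrix}U^T\tilde QU&F\\F^T&V^T\tilde QV\end{bmatrix},$$
the two diagonal blocks and the entries $F_{jj}=\gamma_j$.

In any completion, Lemma 3.2 shows that $F$ annihilates $\ker V$ and that $F^T$ annihilates $\ker U$. Thus $F=U^T\tilde BV$ for a unique matrix $\tilde B$. The specified entries of $F$ say that $\tilde B$ has the form (5).

For any $\tilde B$ of that form, the full matrix equals
$$(U\oplus V)^T\begin{bmatrix}\tilde Q&\tilde B\\\tilde B&\tilde Q\end{bmatrix}(U\oplus V).$$
It has as many negative eigenvalues as
$$(\tilde Q+\tilde B)\oplus(\tilde Q-\tilde B)=2H\oplus\operatorname{diag}(1+\delta_k)\oplus2(Q-H)\oplus\operatorname{diag}(1-\delta_k).$$
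If this number is one, then $\nu(H)=1$, because $h_{11}<0$. If $H\in\mathcal H_1$, then the last three summands are positive semidefinite, and the number is one. By Lemma 3.3, we have an affine bijection $\mathcal H_1\to C(P_0)$.

Finally, let $p_i'$ and $p_i''$ be the vectors of a completion that correspond to the two arguments of the $i$th condition (4). Their Gram matrix is specified, so Lemma 3.4 allows us to append their midpoint. The product of the $i$th and $j$th midpoints is
$$\tfrac14(2q_{ij}+2b_{ij})=h_{ij}.$$
Placing the midpoints first gives $P$. ∎

The pattern of $P_0$ consists of two cliques joined by a perfect matching. In particular, two adjacent vertices together are adjacent to all the others. This is just outside the convex case of Theorem 4.1.

### 5.2. Sets of small diameter

We linearize quadratic conditions in the manner of Shor [17]. In semidefinite programming this produces only a relaxation. Here it can be made exact.

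**Lemma 5.3.** *Let $Z_0$ be symmetric of order $N$, with $\nu(Z_0)=1$ and all entries at most $-1$. Let $T$ be a nonempty compact semialgebraic set of symmetric matrices with a common diagonal, each satisfying*
$$\nu(Z)=1,\qquad z_{11}=-1,\qquad\|Z-Z_0\|\le\tfrac14.$$
*Then $T$ is realized by a linkage.*

*Proof.* By Theorem 3.5(i), a matrix with the given diagonal belongs to $T$ if and only if $\max_i\min_j\psi_{ij}(Z)\ge0$, for suitable polynomials $\psi_{ij}$. Evaluate this expression by a sequence of additions, multiplications, maxima, and minima. Introduce a variable for each off-diagonal entry and each intermediate value. The relation $w=\max(u,v)$ is equivalent to
$$(w-u)(w-v)=0,\qquad w\ge u,\qquad w\ge v,$$
and minima are treated likewise. Writing each equation as two inequalities, we obtain a compact set
$$K=\{x\in\mathbb R^k:\varphi_1(x)\ge0,\dots,\varphi_r(x)\ge0\},\qquad\deg\varphi_j\le2,$$
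and an affine map $x\mapsto Z(x)$ with constant diagonal that sends $K$ bijectively onto $T$.

Let $z(x)$ be the first column of $Z(x)$. For $\rho>0$, put
$$H(x)=\begin{bmatrix}Z(x)&\rho\,z(x)x^T\\\rho\,xz(x)^T&-\rho^2xx^T\end{bmatrix}\oplus\rho\begin{bmatrix}1&x^T\\x&xx^T\end{bmatrix}\oplus\rho\operatorname{diag}(\varphi_j(x)).$$
The first summand equals $[I,\ \rho e_1x^T]^TZ(x)[I,\ \rho e_1x^T]$. Hence $\nu(H(x))=1$ for $x\in K$.

Every entry of $H(x)$ has degree at most two. Replace each monomial $x_ax_b$ by an independent variable $X_{ab}=X_{ba}$. As $(x,X)$ varies, this gives an affine space $\mathcal H$. We claim that
$$\mathcal H_1=\{H(x):x\in K\}.\tag{6}$$

Suppose that the matrix belonging to $(x,X)$ has exactly one negative eigenvalue, and put
$$W=\begin{bmatrix}1&x^T\\x&X\end{bmatrix}.$$
The first summand has a negative diagonal entry, so the other two summands are positive semidefinite. In particular, $W$ is positive semidefinite. On the other hand, the principal submatrix of the first summand on its first index and its last $k$ indices is congruent to $-W$. So $W$ has at most one positive eigenvalue. Thus $W$ has rank one, and $X=xx^T$. The third summand now shows that $x\in K$. This proves (6).

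Choose $\rho$ so small that $\|H(x)-(Z_0\oplus0)\|\le\frac12$ on $K$. The matrix $Z_0$ has one eigenvalue at most $-1$, and its other eigenvalues are nonnegative. Therefore
$$Q=(Z_0\oplus0)+\tfrac12I$$
satisfies the hypotheses of Lemma 5.2, and the resulting linkage realizes $T$. ∎

### 5.3. Proof of Theorem 5.1

Shadows are semialgebraic by Theorem 3.1 and the Tarski–Seidenberg theorem. Shadows of linkages are compact by Lemma 3.3. The empty set is realized by any linkage of order at least $n$ that contains a specified negative definite block of order two. So let $S$ be nonempty and semialgebraic.

For $D\in S$, let $p_1,\dots,p_n$ be forward vectors with Gram matrix $D$. Below, the letters $f$ and $g$, with or without subscripts, denote new vectors. A pair of vectors is called *rigid* if its Gram matrix does not depend on $D$.

**Step 1: reduction to the diagonal $-1$.** Put $t=\sum p_j$, and define
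$$a_i=\begin{cases}\alpha_ip_i+\sigma_ig_i,&d_{ii}<0,\\[2pt] p_i-t/\langle t,p_i\rangle+\sigma_ig_i,&d_{ii}=0.\end{cases}$$
Here $\alpha_i>0$ is a constant with $\alpha_i^2d_{ii}\le-1$. In both cases the part preceding $\sigma_ig_i$ is forward, and its product with itself is at most $-1$. So we can choose $\sigma_i\ge0$ with $\langle a_i,a_i\rangle=-1$.

The pair $(a_i,p_i)$ is rigid, since $\langle a_i,p_i\rangle$ equals $\alpha_id_{ii}$ or $-1$. Put
$$w_i=a_i+p_i,\qquad\lambda_i=\frac{2\langle a_i,w_i\rangle}{\langle w_i,w_i\rangle},\qquad b_i=\lambda_iw_i-a_i.$$
Then $\lambda_i$ is a positive constant. Also $\langle b_i,b_i\rangle=-1$, and $b_i$ is forward because $\langle b_i,w_i\rangle=\langle a_i,w_i\rangle<0$. The pair $(a_i,b_i)$ is rigid, and
$$p_i=(a_i+b_i)/\lambda_i-a_i.$$

The Gram matrices of $(a_1,b_1,\dots,a_n,b_n)$ form a semialgebraic set $S'$ with diagonal $-1$, which is compact if $S$ is. If $S'$ is realized, then Lemma 3.4 appends the $p_i$, and placing them first realizes $S$. When all $d_{ii}$ are negative, this operation preserves linkages.

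In Steps 2–4 we may therefore assume that the diagonal of $S$ is $-1$.

**Step 2: compact sets.** Put
$$c=p_1,\qquad c'=2c+f,\qquad h_i=-\langle c,p_i\rangle.$$
Choose $R$ with $1\le h_i\le R$ throughout $S$. Let $\kappa=1/(1+R)$, and fix $\varepsilon>0$ with $4\varepsilon^2R^2\le\kappa$. Define
$$q_i=\frac{c+p_i}{1+h_i}+2\varepsilon h_if+\sigma_ig_i,\qquad r_i=q_i+\varepsilon p_i,$$
where
$$\sigma_i^2=\frac2{1+h_i}-\kappa-4\varepsilon^2h_i^2\ge0.$$
Direct calculation gives
$$\langle q_i,q_i\rangle=-\kappa,\qquad\langle q_i,c\rangle=\langle q_i,p_i\rangle=-1,\qquad\langle r_i,c'\rangle=-2.$$
Thus $q_i$ and $r_i$ are forward and timelike, and the pairs $(c,q_i)$, $(c',r_i)$, and $(q_i,r_i)$ are rigid.

For $\tau>0$, let $Z(D)$ be the Gram matrix of
$$c,\quad c',\quad c+\tau q_1,\dots,c+\tau q_n,\quad c'+\tau r_1,\dots,c'+\tau r_n.$$
Its diagonal is constant, and it is a continuous semialgebraic function of $D$. As $\tau\to0$, it converges uniformly on $S$ to a fixed Gram matrix $Z_0$ with entries in $\{-1,-2,-3\}$. For small $\tau$, Lemma 5.3 therefore gives a linkage realizing $Z(S)$.

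Now apply Lemma 3.4 three times for each $i$. Append $q_i$ using the rigid pair $(c,c+\tau q_i)$. Append $r_i$ using $(c',c'+\tau r_i)$. Then append $p_i=(r_i-q_i)/\varepsilon$. With the $p_i$ placed first, the resulting linkage realizes $S$.

Together with Step 1, this proves (ii). It also proves (i) for compact sets with any diagonal.

**Step 3: closed sets.** Put $c=2p_1+\sqrt3f$. Then $\langle c,c\rangle=-1$ and $h_i=-\langle c,p_i\rangle\ge2$. For $j=1,2$, define $u_{ij}\in\operatorname{span}(c,p_i)$ by
$$\langle u_{ij},c\rangle=-1,\qquad\langle u_{ij},p_i\rangle=-j.$$
The vectors $u_{i1},u_{i2}$ form a basis of this plane. Inverting the Gram matrix of $(c,p_i)$ gives
$$\langle u_{ij},u_{il}\rangle=\frac{1+jl-(j+l)h_i}{h_i^2-1}.$$
Hence each $u_{ij}$ is timelike, and
$$\langle u_{i1}-u_{i2},\,u_{i1}-u_{i2}\rangle=\frac1{h_i^2-1}.\tag{7}$$

Put $\ell_{ij}^\pm=u_{ij}\pm\sigma_{ij}g_{ij}$, where $\sigma_{ij}^2=-\langle u_{ij},u_{ij}\rangle$. Each $\ell_{ij}^\pm$ is the sum of $c$ and a unit vector in $c^\perp$. Let $\Phi(D)$ be the Gram matrix of $c$ and all the $\ell_{ij}^\pm$. It depends continuously on $D$. Its diagonal is $(-1,0,\dots,0)$, its first row consists of entries $-1$, and all its entries lie in $[-2,0]$.

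The closure of $\Phi(S)$ is therefore a compact semialgebraic set of strictly merely positive subdefinite matrices with a common diagonal. By Steps 1 and 2, it is realized by some $P$. Form $P'$ by adding $n$ indices, for vectors $\pi_1,\dots,\pi_n$, and specifying
$$\langle\pi_i,\pi_i\rangle=-1,\qquad\langle\pi_i,\ell_{ij}^\pm\rangle=-j.$$
We show that $P'$, with these indices placed first, realizes $S$.

Take a completion of $P'$. It restricts to a completion of $P$, so the Gram matrix of its vectors $c,\ell_{ij}^\pm$ is a limit of matrices $\Phi(D_s)$ with $D_s\in S$. In this completion, put $\bar u_{ij}=(\ell_{ij}^++\ell_{ij}^-)/2$.

The vector $\bar u_{i1}-\bar u_{i2}$ is orthogonal to $c$. It is nonzero, since its product with $\pi_i$ is $1$. Its product with itself is therefore positive, and (7) shows that $h_i(D_s)$ is bounded. By the triangle inequality, $D_s$ is bounded. Since $S$ is closed, the limit of $\Phi(D_s)$ equals $\Phi(D)$ for some $D\in S$.

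For this $D$, write $p_i=\xi_iu_{i1}+\zeta_iu_{i2}$, and put $\bar p_i=\xi_i\bar u_{i1}+\zeta_i\bar u_{i2}$. The $\bar p_i$ have Gram matrix $D$, and
$$\langle\bar p_i,\pi_i\rangle=-\xi_i-2\zeta_i=\langle p_i,p_i\rangle=-1.$$
So $\pi_i-\bar p_i$ is orthogonal both to itself and to the timelike vector $\bar p_i$. Hence $\pi_i=\bar p_i$. The completion thus has leading block $D$. It is determined by $D$, because $P$ has only one completion extending $\Phi(D)$.

Conversely, given $D\in S$, take that completion of $P$ and set $\pi_i=\bar p_i$. These vectors have the specified products, and they are forward because $\langle\bar p_i,c\rangle=-h_i<0$. This gives a completion of $P'$.

**Step 4: arbitrary sets.** Membership in $S$ is determined by the signs of finitely many polynomials $\varphi_1,\dots,\varphi_r$. Put $y_j=\varphi_j(D)^{-2}$ if $\varphi_j(D)\ne0$, and $y_j=0$ otherwise. The set $S^*$ of resulting pairs $(D,y)$ with $D\in S$ is closed. Indeed, it is a finite union of sets obtained by imposing, for each $j$, one of the closed conditions
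$$\varphi_j=y_j=0;\qquad y_j\varphi_j^2=1,\ \varphi_j\ge0;\qquad y_j\varphi_j^2=1,\ \varphi_j\le0.$$

For $y\ge0$, let $E(D,y)$ be the Gram matrix of $p_1,\dots,p_n$ and the vectors
$$(1+y_j)p_1+\sqrt{2y_j+y_j^2}\;g_j,\qquad 1\le j\le r.\tag{8}$$
Its diagonal is $-1$. The map $E$ is polynomial and has an affine left inverse, so $E(S^*)$ is closed and semialgebraic. By Step 3, some partial matrix realizes $E(S^*)$. Since $y$ is determined by $D$, the same partial matrix realizes $S$. This completes the proof of (i).

**Rationality.** Assume the hypotheses of (iii). The constants $\alpha_i,R,\varepsilon,\tau,\rho,\theta$ and the vector $t$ of Lemma 5.2 can all be chosen rational. Every square root above multiplies its own new vector and enters Gram matrices only through its square. So all the Gram matrices constructed in Steps 1–3 are rational functions of $D$ over $\mathbb Q$, and the map $E$ has rational coefficients.

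Images and closures of the sets involved remain defined over $\mathbb Q$. By Theorem 3.5(i), the polynomials in Lemma 5.3 can be taken rational, and then so can the equations in Lemma 5.2. Thus all specified entries are rational. For rational $D$, the auxiliary values $x,y,\xi_i,\zeta_i$ are also rational, and hence so is the completion. ∎

## 6. CONSEQUENCES

### 6.1. Topology and rank

**Corollary 6.1.** *Every compact semialgebraic set $K$ is homeomorphic to $C(P)$ for some linkage $P$.*

*Proof.* Translate $K$ into the nonnegative orthant. Apply Theorem 5.1(ii) to the matrices $E([-1],y)$, $y\in K$, defined by (8). The resulting continuous bijection $C(P)\to K$ is a homeomorphism, since $C(P)$ is compact. ∎

**Corollary 6.2.** *For every linkage $P$ and every $r$, the set of completions of $P$ of rank at most $r$ is realized by another linkage.*

*Proof.* This set is compact and semialgebraic. ∎

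Thus, by adding bars and joints, one can confine the original joints of a hyperbolic linkage to a subspace of prescribed dimension while keeping all their realizations in that dimension. This fails in general for positive semidefinite matrices, where every shadow is convex.

### 6.2. Generic data

The construction in Sec. 5 uses singular blocks. The next result shows that the homotopy types it produces do not depend on such special data.

**Theorem 6.3.** *Let $K$ be a nonempty compact semialgebraic set. There are a pattern and a nonempty open set of linkages with that pattern such that, for each of them, both the set of completions and the set of nonsingular completions are homotopy equivalent to $K$.*

*Proof.* Take $P_0$ as in Corollary 6.1. Regard partial matrices with its pattern as matrices having zeros in the unspecified positions. Let $X$ range over the symmetric matrices supported on those positions. Put
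$$f(P,X)=-\lambda_2(P+X),\qquad Y_P(s)=\{X:f(P,X)\le s\},$$
where $\lambda_2$ is the second smallest eigenvalue.

If $P+sI$ is a linkage, then Lemma 3.3 identifies $Y_P(s)$ with $C(P+sI)$. The nonsingular completions correspond to $f(P,X)<s$. Weyl's inequality gives
$$|f(P,X)-f(P_0,X)|\le\|P-P_0\|.\tag{9}$$

Choose $\varepsilon>0$ so small that every partial matrix within $2\varepsilon$ of $P_0$ is a linkage. By Theorem 3.5(iii), we may also assume that all inclusions among the compact sets $Y_{P_0}(s)$, $0\le s\le\varepsilon$, are homotopy equivalences.

By Theorem 3.5(ii), there is a nonzero polynomial $\Delta(P)$ such that the projection $(P,X)\mapsto P$ of $\{f=0\}$ is trivial over each connected component of $\{\Delta\ne0\}$. Let $d=\deg\Delta$ and $\eta=\varepsilon/(3d+4)$. Choose $P_1$ with $\|P_1-P_0\|<\eta$ and $\Delta(P_1)\ne0$.

The polynomial $u\mapsto\Delta(P_1+uI)$ has at most $d$ zeros. So one of the $d+1$ disjoint intervals $[(3j+1)\eta,(3j+3)\eta]$, $0\le j\le d$, contains none. Call it $[s,s+2\eta]$. For all $P$ in some open neighborhood $\mathcal U$ of $P_1$, we have $\|P-P_0\|<\eta$ and $\Delta(P+uI)\neq0$ on this interval.

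Let $P\in\mathcal U$. Since $f(P+uI,X)=f(P,X)-u$, the function $f(P,\cdot)$ is a trivial fibration over $[s,s+2\eta]$. Hence $Y_P(s)$ is a deformation retract both of $Y_P(s+2\eta)$ and of $\{f(P,\cdot)<s+2\eta\}$. By (9),
$$Y_{P_0}(s-\eta)\subset Y_P(s)\subset Y_{P_0}(s+\eta)\subset Y_P(s+2\eta).$$
The composite of the first two inclusions is a homotopy equivalence, and so is the composite of the last two. The middle inclusion therefore has both a left and a right homotopy inverse. Thus $Y_P(s)$ is homotopy equivalent to $K$, and $\mathcal U+(s+2\eta)I$ is the required open set. ∎

### 6.3. Rational completions

A *rational shadow* is the set of leading blocks, of a given order, of the rational completions of a rational partial matrix. A subset of $\mathbb Q^N$ is *Diophantine over $\mathbb Q$* if it is a coordinate projection of the set of rational zeros of a rational polynomial.

**Theorem 6.4.** *A set $R$ of rational strictly merely positive subdefinite matrices with a common diagonal is a rational shadow if and only if it is Diophantine over $\mathbb Q$.*

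*Proof.* For rational $P$, the set $C(P)$ is semialgebraic over $\mathbb Q$. A rational number is nonnegative exactly when it is a sum of four rational squares, and nonzero exactly when it has an inverse. Hence every rational shadow is Diophantine.

Conversely, we may assume that $R$ is nonempty. Let it consist of the rational $D$ for which $\varphi(D,y)=0$ has a rational solution $y$. Replacing each unknown by a difference of two unknowns, we may require $y\ge0$.

Consider all real solutions $(D,y)$ with $y\ge0$ and with $D$ strictly merely positive subdefinite of the given diagonal. To each, associate the Gram matrix of $p_1,\dots,p_n$, the vector $a_1$ of Step 1, and the vectors (8) with $a_1$ in place of $p_1$. This matrix is rational if and only if $(D,y)$ is rational.

These matrices have a common rational diagonal and form a semialgebraic set over $\mathbb Q$. The partial matrix supplied by Theorem 5.1(iii) has rational shadow $R$. ∎

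The recent preprints [1, 18] prove that $\mathbb Z$ is Diophantine over $\mathbb Q$. The following corollary relies on that result.

**Corollary 6.5.** *Granting that $\mathbb Z$ is Diophantine over $\mathbb Q$, a set $R$ as in Theorem 6.4 is a rational shadow if and only if it is recursively enumerable. In particular, there is a single rational partial matrix for which no algorithm decides, given a positive integer $k$, whether some rational completion has $d_{12}=-k$.*

*Proof.* Diophantine sets are recursively enumerable. For the converse, apply the Davis–Putnam–Robinson–Matiyasevich theorem [12] to numerators and denominators, and use the hypothesis to restrict the unknowns to $\mathbb Z$. For the last assertion, let $R$ consist of the matrices
$$\begin{bmatrix}-1&-k\\-k&-1\end{bmatrix},$$
where $k$ ranges over a recursively enumerable, undecidable set of positive integers. ∎

For positive semidefinite matrices the corresponding question is decidable, because the existence of a rational point in a convex semialgebraic set defined over $\mathbb Q$ is decidable [15].
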